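# Stochastic synchronization by frozen randomness in critical rate networks on Cayley graphs: dimension four for the synaptic weights and amenability for the initial conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the stochastic synchronization of Fasoli and Faugeras survives in infinite networks with finitely many connections per neuron. We use their exact non-linear rate equations, without background noise, tuned to the critical point at the inflection of the sigmoid. The connectivity is an undirected Cayley graph or a strongly connected, translation-invariant directed lattice.

We prove that weak independent Gaussian perturbations of the synaptic weights synchronize the neurons at large times exactly when the graph has dimension at most $4$. For directed lattices with a drift, the threshold is $3$. At and above the threshold, a centered perturbation of relative size $\sigma$ raises the mean potential by an explicit multiple of $\sigma^{2/3}$, which exceeds its fluctuations. On undirected planar lattices we find the exact limit law of the rescaled potential as $\sigma\to0$. For the square lattice its density is proportional to $e^{-\pi x^4/3}$.

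When only the initial conditions are random, and are independent and Gaussian, the mean correlation between connected neurons converges to the spectral radius of the symmetrized random walk. They therefore synchronize the network exactly when the graph is amenable.

## 1 Introduction

Two neurons can be correlated because their inputs are, or because the network amplifies a collective mode out of independent fluctuations. The second mechanism is strongest at the edge of stability. Fasoli and Faugeras [1] found an extreme form of it in a rate model. At the first perturbative order, and for critical values of the parameters, the correlation between any two neurons of a finite network tends to $1$. They called this *stochastic synchronization*.

In their fully connected example the time needed to synchronize diverges with the size of the network, so the effect disappears in the thermodynamic limit. They also show that a sparse circulant network stays correlated in that limit. These two observations suggest a question: **on which infinite sparse networks does stochastic synchronization survive?**

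Two of the three sources of randomness in [1], the synaptic weights and the initial conditions, are frozen in time. We answer the question for these two, for the graphs and the critical point described in Section 2, with no background noise.

The perturbative expansion cannot settle the matter. For random weights, its first-order variance diverges in time on exactly the graphs where synchronization turns out to occur. Moreover the perturbed weights are non-reciprocal and have both signs, so neither the usual energy function nor a comparison principle is available.

The later work [2, 3] on stochastic synchronization is also perturbative. Networks near criticality have been studied through linear models with an effective dimension [4] and through renormalized field theory [5]. Rigorous thermodynamic limits on bounded time intervals are known for fully connected networks with Gaussian weights [6] and for sparse graphs [7].

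The closest results concern random fields. Dimension $4$ is the Imry–Ma dimension [8], established for random surfaces with symmetric convex interactions by Dario, Harel and Peled [9], among others. Our planar law is an instance of the dimensional reduction of Parisi and Sourlas [10], proved for continuum elliptic equations in [11, 12]. In those models the disorder is additive and the problem is static. Here it also multiplies the firing rates, and the dynamics must be controlled for all large times. The multiplicative part is what produces the $\sigma^{2/3}$ law.

We borrow three further ideas: subtracting a Gaussian field before making energy estimates [13], replacing a random potential by an effective constant [14], and the Dirichlet quotient [15].

In Section 2 we describe the model, and in Section 3 we estimate its Green function. In Section 4 we compare the network with a time-independent field. We use this in Section 5 to find the critical dimension and the $\sigma^{2/3}$ law, and in Section 6 to compute the planar law. Section 7 treats random initial conditions.

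## 2 Description of the model

### 2.1 The connectivity matrices

The neurons are the elements of an infinite group $\Gamma$ with identity $o$. Neuron $i$ receives connections from the neurons $is$, $s\in A$. The set $A\subset\Gamma\setminus\{o\}$ has $M<\infty$ elements and generates $\Gamma$ as a semigroup, so the graph is strongly connected. We consider two cases, which correspond to the symmetric and the block circulant matrices of [1]:

- **Undirected graphs:** $\Gamma$ is arbitrary and $A=A^{-1}$.
- **Directed lattices:** $\Gamma=\mathbb Z^d$ and $A$ need not be symmetric. The *drift* is $b=\frac1M\sum_{s\in A}s$.

By Gromov's theorem [16], the volume of a ball of radius $r$ is either comparable to $r^d$ for an integer $d\ge1$, or grows faster than every power. In the latter case we set $d=\infty$. The *effective dimension* is

$$D=\begin{cases}d+1&\text{for a directed lattice with } b\ne0,\\ d&\text{otherwise.}\end{cases}$$

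We write

$$(PF)_i=\frac1M\sum_{s\in A}F_{is},\qquad L=1-P,\qquad \tilde L=\tfrac12(L+L^T).$$

### 2.2 The system of equations

The rate model of [1], without background noise, is

$$\frac{dV_i}{dt}=-\frac{V_i}{\tau}+\frac1M\sum_{s\in A}(\Lambda+\sigma_3W_{i,is})S(V_{is})+\overline I,\qquad S(V)=\frac{T_{MAX}}{1+e^{-\lambda(V-V_T)}}.$$

The $W_{i,is}$ are independent standard normal variables, one for each directed connection. The $V_i(0)$ are independent $\mathcal N(V_T,\sigma_2^2)$ variables, independent of the weights. We impose

$$\tau\Lambda\lambda T_{MAX}=4,\qquad \overline I=\frac{V_T}{\tau}-\frac{\Lambda T_{MAX}}2. \tag{2.1}$$

This is the synchronization point simulated in [1, Section 7.3.2].

Measure time in units of $\tau$, and set $u=\lambda(V-V_T)/2$, $\sigma=\sigma_3/\Lambda$ and $\sigma_0=\lambda\sigma_2/2$. The equations become

$$\dot u=-u+P\tanh u+\sigma h+\sigma\mathcal W\tanh u,\qquad u_i(0)\sim\mathcal N(0,\sigma_0^2), \tag{2.2}$$

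where

$$h_i=\frac1M\sum_{s\in A}W_{i,is},\qquad(\mathcal WF)_i=\frac1M\sum_{s\in A}W_{i,is}F_{is}.$$

Every solution satisfies $|u_i(t)-e^{-t}u_i(0)|\le1+2\sigma\max_s|W_{i,is}|$. Almost surely the weights within distance $k$ of a given neuron are $O(\sqrt k)$. The $k$-th Picard difference at that neuron is then $O((C\sqrt k)^{k+1}t^k/k!)$, which gives existence and uniqueness.

### 2.3 Conventions

A *field* is a family $F=(F_i)$ obtained by applying one measurable function to the translates of the weights and the initial conditions. In particular $u(t)$ is a field. We omit the index $o$ inside expectations, and write $\|F\|_p=(\mathbb E|F|^p)^{1/p}$ and $\|F\|=\|F\|_2$. On fields, $P$ is a contraction with adjoint $P^T$, and

$$\mathcal E(F):=\mathbb E[F\,LF]=\frac1{2M}\sum_{s\in A}\mathbb E(F_s-F_o)^2.$$

Joining $i$ to $j$ by a path gives $\mathbb E(F_i-F_j)^2\le C_{ij}\mathcal E(F)$. Hence

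$$1-\mathrm{Corr}(F_i,F_j)\le C_{ij}\,\frac{\mathcal E(F)}{\mathrm{Var}\,F}. \tag{2.3}$$

Positive constants $c,C$ may depend on the graph, and $\asymp$ means equality up to such constants. We put $n(x)=x-\tanh x$, so that $n'=\tanh^2$, $|n(x)|\le|x|^3/3$ and $|n''(x)|\le2|x|$.

We do not claim that $u(t)$ converges when $\sigma>0$. A statement about a time-dependent quantity holds *in the long run* if it holds for both its lower and its upper limit as $t\to\infty$. The limit $\sigma\to0$ is taken afterwards.

## 3 Calculation of the Green function

For small $m>0$ let $R_m=(m+L)^{-1}$ and $\tilde R_m=(m+\tilde L)^{-1}$. We need the three quantities

$$g=R_m(o,o),\qquad\tilde g=\tilde R_m(o,o),\qquad B(m)=\sum_jR_m(o,j)^2.$$

For the symmetric walk, Varopoulos' theorem [17, Chapter VI] states that $e^{-t\tilde L}(o,o)\asymp t^{-d/2}$ for $t\ge1$, with decay faster than every power if $d=\infty$. Thus $\tilde g$ is of order $m^{-1/2}$ for $d=1$, of order $\log(1/m)$ for $d=2$, and bounded for $d\ge3$.

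For an undirected graph, $g=\tilde g$ and $B(m)=\int_0^\infty te^{-mt}e^{-tL}(o,o)\,dt$.

For a directed lattice, the Fourier symbol of $m+L$ has modulus comparable to $m+|k|^2+|b\cdot k|$ on $[-\pi,\pi]^d$, and $B(m)$ is the mean of its inverse square. If $b\ne0$, integrating along $b$ leaves a quantity comparable to the integral of $(m+|k'|^2)^{-1}$ over the unit ball of $\mathbb R^{d-1}$. Also $g\le\tilde g$, because $\Re(1/z)\le1/\Re z$ when $\Re z>0$. If $b\ne0$ the walk is transient, so $g$ is bounded.

In both cases we obtain

$$B(m)\asymp\begin{cases}m^{D/2-2},&D\le3,\\ \log(1/m),&D=4,\\ 1,&D\ge5.\end{cases} \tag{3.1}$$

The parameter $m$ will represent the damping produced by the saturation of the sigmoid. In Sections 4–6, $\sigma$ is small and

$$m=\sigma^{4/(6-D)}\ \text{ if }D\le3,\qquad m\asymp\sigma^{4/3}\ \text{ if }D\ge4.$$

Checking $d=1$, $d=2$ and $d\ge3$, with and without drift, gives

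$$\sigma^2g\le Cm^{3/2},\qquad\sigma^2\tilde g\le Cm^{3/2}\log(1/\sigma). \tag{3.2}$$

Finally we introduce the Gaussian field $Z=\sigma R_mh$. The $h_i$ are independent with variance $1/M$, and $(m+L)Z=\sigma h$. Therefore

$$v:=\mathbb EZ^2=\frac{\sigma^2B(m)}M,\qquad\mathcal E(Z)+mv=\frac{\sigma^2g}M. \tag{3.3}$$

## 4 Comparison with a time-independent field

### 4.1 Dissipation

Given square integrable fields $u$ and $w$, put $U=u-w$, $\Phi=\tanh u-\tanh w$, and

$$\mathcal D(u,w)=\mathbb E[U(U-P\Phi)].$$

Expanding the squares gives

$$2\mathcal D=\mathbb E[U^2-\Phi^2]+\frac1M\sum_{s\in A}\mathbb E(U_o-\Phi_s)^2.$$

Since $\Phi$ lies between $0$ and $U$, we have $U^2-\Phi^2\ge U(U-\Phi)\ge(U-\Phi)^2$. The triangle inequality then yields

$$\mathcal E(U)\le2\mathcal D,\qquad\mathcal E(\Phi)\le2\mathcal D. \tag{4.1}$$

Moreover $U-\Phi=\int_w^u\tanh^2x\,dx$. On at least a quarter of the interval of integration, $|x|\ge\frac12\max(|u|,|w|)$. Hence

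$$\mathcal D\ge c\,\mathbb E\big[U^2\min(1,u^2+w^2)\big]\ge c'\frac{\|U\|^4}{1+\|U\|^2}. \tag{4.2}$$

The last step uses $u^2+w^2\ge U^2/2$ and Jensen's inequality for $x^2/(1+x)$.

### 4.2 The random part of the connectivity

The entries of $\sigma\mathcal W$ can be much larger than $m$. Nevertheless this operator is small for the norm

$$\|F\|_*^2=\mathcal E(F)+m\|F\|^2.$$

Precisely, with $\delta=m^{1/5}$ and $\sigma$ small, all fields $U,\psi\in L^4$ satisfy

$$\sigma\,|\mathbb E[U\,\mathcal W\psi]|\le\delta\,\|U\|_*\|\psi\|_*+\sigma^{10}\|U\|_4\|\psi\|_4. \tag{4.3}$$

To prove this, fix $s\in A$. Let $F_i=U_i\psi_{is}$, and let $Y$ be the image of the field $(\sigma W_{i,is})_i$ under $\tilde R_m$. Then $Y$ is centered Gaussian, $\|Y\|_*^2=\sigma^2\tilde g$, and

$$\sigma\,\mathbb E[W_{o,s}F]=m\,\mathbb E[YF]+\frac1{2M}\sum_{r\in A}\mathbb E[(Y_r-Y_o)(F_r-F_o)]. \tag{4.4}$$

The neurons $s$ and $rs$ are joined by at most three edges, ignoring orientation. So the Cauchy–Schwarz inequality gives

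$$\sqrt m\,\|F\|_1+\|F_r-F_o\|_1\le Cm^{-1/2}\|U\|_*\|\psi\|_*.$$

We also have $\|F\|\le\|U\|_4\|\psi\|_4$.

If $\xi$ is a centered Gaussian variable, splitting according to whether $|\xi|\le\|\xi\|\log(1/\sigma)$ shows that, for every $X\in L^2$,

$$|\mathbb E[\xi X]|\le\|\xi\|\big(\log(1/\sigma)\|X\|_1+\sigma^{11}\|X\|\big).$$

Apply this to each term of (4.4), using $\sqrt m\|Y\|+\|Y_r-Y_o\|\le C\sigma\sqrt{\tilde g}$. The coefficient of $\|U\|_*\|\psi\|_*$ is $C\sigma\sqrt{\tilde g/m}\,\log(1/\sigma)$, which is at most $\delta$ by (3.2). Averaging over $s$ proves (4.3).

### 4.3 The feedback loops

A fluctuation of a weight onto neuron $i$ travels around the loops of the graph and returns through the same synapse. For this reason $\sigma\mathcal WZ$ has a positive mean. Since $\mathbb E[W_{i,is}Z_k]=\sigma R_m(k,i)/M$, that mean is

$$\kappa(m)=\frac{\sigma^2}M(PR_m)(o,o)=\frac{\sigma^2}M\sum_{k\ge1}\frac{P^k(o,o)}{(1+m)^{k}}\le2\sigma^2g. \tag{4.5}$$

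Let $\Xi=\sigma\mathcal WZ-\kappa$. Isserlis' theorem gives

$$\mathbb E[\Xi_o\Xi_j]=\frac{\sigma^2v}M\mathbf 1_{j=o}+\frac{\sigma^4}{M^2}(PR_m)(o,j)\,(PR_m)(j,o).$$

The rows and columns of $PR_m$ have squared $\ell^2$ norm at most $B(m)$. These non-negative covariances therefore sum to at most $2\sigma^2v$.

The matrix $\tilde R_m$ is positive definite with constant diagonal, so its entries are at most $\tilde g$. Thus $\mathbb E[\Xi\,\tilde R_m\Xi]\le2\sigma^2\tilde gv$, and by duality

$$|\mathbb E[U\Xi]|\le\sigma\sqrt{2\tilde gv}\;\|U\|_*. \tag{4.6}$$

### 4.4 The energy inequality

Now let $u(t)$ solve (2.2), and let $w$ be a time-independent field with $\|w\|_4\le C$. Its residual is

$$\mathcal R=-w+P\tanh w+\sigma h+\sigma\mathcal W\tanh w.$$

Then $\dot U=-U+P\Phi+\sigma\mathcal W\Phi+\mathcal R$.

Put $H=2\mathcal D+m\|U\|^2$. By (4.1), both $\|U\|_*^2$ and $\|\Phi\|_*^2$ are at most $H$. For large $t$ we have $\|U\|_4\le C$, whatever the value of $\sigma_0$. So (4.3) gives

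$$\frac12\frac d{dt}\|U\|^2\le-\mathcal D+\delta H+\mathbb E[U\mathcal R]+C\sigma^{10}. \tag{4.7}$$

## 5 Correlation as a function of the dimension

When the walk is transient, let $G=\sum_{k\ge0}P^k$. Let $\ell=G(o,o)-1$ be the expected number of returns to the origin. It is positive by strong connectivity.

**Theorem 1.** *Consider (2.2) on any graph of Section 2.1, with any fixed $\sigma_0\ge0$, and fix two neurons $i\neq j$. The following hold in the long run, as $\sigma\to0$.*

1. *If $D\le3$, then $\mathrm{Var}\,u_i\asymp\sigma^{4/(6-D)}$ and $\mathrm{Corr}(u_i,u_j)\to1$.*
2. *If $D=4$, then $\mathrm{Var}\,u_i\asymp\sigma^2\log(1/\sigma)$ and $\mathrm{Corr}(u_i,u_j)\to1$.*
3. *If $D\ge5$, then $\mathrm{Var}\,u_i\sim\frac{\sigma^2}M\sum_kG(o,k)^2$ and*
$$\mathrm{Corr}(u_i,u_j)\to\frac{\sum_kG(i,k)G(j,k)}{\sum_kG(o,k)^2}<1.$$
4. *If $D\ge4$, then*
$$\mathbb Eu_i\sim\left(\frac{3\ell}{M}\right)^{1/3}\sigma^{2/3}.$$

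We prove this by choosing $w$ in (4.7) differently in two regimes.

### 5.1 The case $D\le3$

Here $v\asymp m$ by (3.1) and (3.3), and $\kappa\le Cm^{3/2}$ by (3.2) and (4.5). We replace the multiplicative disorder by the constant $\kappa$, and take $w$ to solve

$$w=P\tanh w+\sigma h+\kappa. \tag{5.1}$$

To construct it, start from $w^{(0)}=1+\sigma h+\kappa$ and iterate the right-hand side. The iterates $w^{(p)}$ decrease and stay above $w^{(0)}-2$. So they converge, with all their moments, to a solution.

**The size of $w$.** Subtracting $(m+L)Z=\sigma h$ from (5.1) gives

$$w-Z-P(\tanh w-\tanh Z)=mZ+\kappa-Pn(Z).$$

The right-hand side has norm at most $Cm^{3/2}$, so $\mathcal D(w,Z)\le Cm^{3/2}\|w-Z\|$. By (4.2), $\|w-Z\|\le C\sqrt m$, and then $\mathcal D(w,Z)\le Cm^2$.

Put $\psi=\tanh w-Z=(\tanh w-\tanh Z)-n(Z)$. From (4.1), (3.2) and (3.3) we obtain

$$\|w\|^2\le Cm,\qquad\mathcal E(w)\le Cm^{3/2},\qquad\|\psi\|_*\le Cm. \tag{5.2}$$

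**The variance of $w$.** The chain rule gives

$$\frac{\partial w^{(p)}_o}{\partial h_j}=\sigma\sum_{k=0}^p\ \sum_{o=i_0,\dots,i_k=j}\ \prod_{l=1}^kP(i_{l-1},i_l)\,\mathrm{sech}^2w^{(p-l)}_{i_l}.$$

We bound the mean of each product from below using $\mathrm{sech}^2x\ge e^{-x^2}$ and Jensen's inequality. We then integrate by parts in $h_j$ and let $p\to\infty$. With $q=\|w\|^2$, the result is

$$\mathbb E[w_oh_j]\ge\frac\sigma M\sum_{k\ge0}e^{-kq}P^k(o,j)\ge\frac\sigma MR_{e^q-1}(o,j).$$

The variables $\sqrt M h_j$ are centered and orthonormal. Bessel's inequality and (3.1) therefore give

$$\mathrm{Var}\,w\ge\frac{\sigma^2}MB(Cm)\ge cm. \tag{5.3}$$

**The distance from $u$ to $w$.** The residual is $\mathcal R=\Xi+\sigma\mathcal W\psi$. By (4.3), (4.6) and (5.2),

$$|\mathbb E[U\mathcal R]|\le C\delta m\sqrt H+C\sigma^{10}\le C\delta(H+m^2).$$

Insert this in (4.7), absorb the terms $C\delta\mathcal D$, and use (4.2). For large $t$,

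$$\frac d{dt}\|U\|^2\le-c\|U\|^4+C\delta\big(m\|U\|^2+m^2\big).$$

It follows that

$$\limsup_{t\to\infty}\|u(t)-w\|^2\le C\sqrt\delta\,m=o(m). \tag{5.4}$$

By (5.2)–(5.4), in the long run $\mathrm{Var}\,u\asymp m$ and $\mathcal E(u)=o(m)$. Formula (2.3) now proves part 1.

### 5.2 The case $D\ge4$

Now $d\ge3$, so $\tilde g$ is bounded and $\ell$ is finite. By (4.5), $\kappa(m)/\sigma^2$ increases to $\ell/M$ as $m\downarrow0$. The intermediate value theorem gives $a\in(0,C\sigma^{2/3})$ such that

$$n(a)=(1+\tanh a)\,\kappa(\sinh^2a). \tag{5.5}$$

Necessarily $a^3/3\sim\sigma^2\ell/M$. We choose

$$m=\sinh^2a,\qquad w=a+\frac Z{1-\tanh a}.$$

Thus $m\asymp\sigma^{4/3}$ as required, and $c\sigma^2\le v\le C\sigma^2\log(1/\sigma)$.

Taylor's formula and the bound $|\tanh''x|\le2|x|$ give

$$\tanh w=\tanh a+(1+\tanh a)Z+\omega,\qquad\|\omega\|_4\le Cav.$$

Since $1/(1-\tanh a)=(1+\tanh a)(1+m)$, the terms of $\mathcal R$ that are linear in the weights add up to

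$$(1+\tanh a)\big(\sigma h-(m+L)Z\big)=0.$$

The constant terms cancel by (5.5). What remains is

$$\mathcal R=(1+\tanh a)\,\Xi+(P+\sigma\mathcal W)\omega.$$

By (4.6) and $a\|U\|\le\sqrt H$, we get $|\mathbb E[U\mathcal R]|\le Cv\sqrt H$.

The event $|w|<a/2$ has probability at most $2e^{-ca^2/v}$, which is smaller than every power of $\sigma$. Since $\|U\|_4\le C$, the first inequality in (4.2) gives $\mathcal D\ge cH-\sigma^{10}$. So (4.7) becomes

$$\frac d{dt}\|U\|^2\le-cH+Cv\sqrt H+C\sigma^{10}\le-c'm\|U\|^2+Cv^2.$$

Hence $\limsup_t\|U\|\le Cv/\sqrt m$. Also $\|w-a-Z\|\le Ca\sqrt v$, and we conclude that

$$\limsup_{t\to\infty}\|u(t)-a-Z\|\le C\sigma^{4/3}\log(1/\sigma)=o(\sigma). \tag{5.6}$$

Part 4 follows because $Z$ is centered.

If $D=4$, then $v\asymp\sigma^2\log(1/\sigma)$, while $\mathcal E(Z)\le C\sigma^2$ by (3.3). So (5.6) and (2.3) prove part 2.

If $D\ge5$, then $R_m(o,\cdot)\to G(o,\cdot)$ in $\ell^2$, by (3.1) and monotone convergence. Thus $Z/\sigma\to Gh$ in $L^2$, which gives the limits in part 3. A limiting correlation equal to $1$ would force $G(i,\cdot)=G(j,\cdot)$, which contradicts $GL=1$. This completes the proof of Theorem 1. ∎

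## 6 Probability density of the planar network

On undirected planar lattices, which include the limit of the torus of [1], the law of the potential can be computed exactly.

**Theorem 2.** *Let $\Gamma=\mathbb Z^2$ and $A=-A$, and put $Q=\frac1M\sum_{s\in A}ss^T$. Fix any $\sigma_0\ge0$. In the long run, as $\sigma\to0$, the quadratic Wasserstein distance tends to zero between the law of $u_i/\sqrt\sigma$ and the law with density proportional to*

$$\exp\left(-\frac{\pi M\sqrt{\det Q}}6\,x^4\right).$$

*For the square lattice this is $e^{-\pi x^4/3}$, and*

$$\mathrm{Var}\,u_i\sim\sqrt{\frac3\pi}\;\frac{\Gamma(3/4)}{\Gamma(1/4)}\;\sigma,$$

*where $\Gamma(\cdot)$ is Euler's function.*

Here $m=\sigma$. We write $\varepsilon=\sqrt\sigma$ and denote the origin by $0$. By (5.4) it suffices to find the limit law of $w/\varepsilon$. We add a small damping, derive an integration by parts formula, and sum it over the plane.

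### 6.1 An auxiliary field

Fix $\eta\in(0,1]$. In this section constants may depend on $\eta$ unless we say otherwise. Let $K(x)=\eta mx+n(x)$, and let $\phi$ solve

$$L\phi+K(\phi)=\sigma h. \tag{6.1}$$

The map $\phi\mapsto(\mathrm{id}+K)^{-1}(P\phi+\sigma h)$ is a strict contraction on fields in $L^p$. It is also one in supremum norms with slowly varying polynomial weights. So there is a unique solution of polynomial growth, and it is smooth in each $h_j$.

Let $\mathsf G=(L+K'(\phi))^{-1}$. Its Neumann series shows that it is symmetric and that $0\le\mathsf G\le R_{\eta m}$ entrywise. In particular it decays exponentially, which justifies the interchanges of sums below. Moreover

$$\frac{\partial\phi_x}{\partial h_j}=\sigma\mathsf G(x,j),\qquad\sum_x\mathsf G(y,x)K'(\phi_x)=1. \tag{6.2}$$

The second identity holds because $L$ annihilates constants.

Let $Z'=\sigma R_{\eta m}h$. The difference $\phi-Z'$ solves a linear equation with source $-n(Z')$ and potential at least $\eta m$. Hence $|\phi-Z'|\le R_{\eta m}|n(Z')|$. Multiplying that equation by $\phi-Z'$ gives $\mathcal E(\phi-Z')\le C\varepsilon^4$.

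By Fourier transform,

$$\mathbb E(Z'_x-Z'_0)^2\le C\varepsilon^4\int_{\mathbb R^2}\frac{|k||x|\,dk}{(\eta\varepsilon^2+|k|^2)^2}\le C\varepsilon^3|x|.$$

Together with (3.3), these bounds give

$$\|\phi\|_p\le C_p\varepsilon,\qquad\mathcal E(\phi)\le C\varepsilon^4\log(1/\varepsilon),\qquad\|\phi_x-\phi_0\|^2\le C\varepsilon^3|x|\ \text{ if }\varepsilon|x|\le1. \tag{6.3}$$

Next we compare $\phi$ with $w$. For $U=w-\phi$, equations (5.1) and (6.1) give

$$\mathcal D(w,\phi)=\mathbb E\big[U\big(\kappa+\eta m\phi+Ln(\phi)\big)\big].$$

We have $\kappa=o(\varepsilon^3)$ and $\mathbb E[U\phi]\le\mathbb E[Uw]$. Since $L$ is symmetric, (4.1) gives $\mathbb E[U\,Ln(\phi)]\le\frac12\mathcal D+2\|n(\phi)\|^2$. By (4.2) and (5.2),

$$\|U\|^4\le(C_0\eta+o(1))\,\varepsilon^3\|U\|+O(\varepsilon^6),$$

with $C_0$ independent of $\eta$. Therefore

$$\limsup_{\varepsilon\to0}\|w-\phi\|/\varepsilon\le(C_0\eta)^{1/3}. \tag{6.4}$$

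### 6.2 Integration by parts

The following is an approximate lattice version of the Ward identity behind [10]. Fix $f\in C_c^\infty(\mathbb R)$, put $\xi=\phi_0/\varepsilon$, and define

$$\gamma(x)=\mathbb E[f(\xi)K(\phi_x)],\qquad r(x)=\mathbb E[f'(\xi)\,\mathsf G(0,x)K'(\phi_x)].$$

Let $(\nabla F)_x=\frac1M\sum_{s\in A}s\,F_{x+s}$, a vector-valued difference operator. We claim that, uniformly in $x$,

$$\nabla\gamma(x)=-\frac{\varepsilon^3}M\,x\,r(x)+o(\varepsilon^4). \tag{6.5}$$

Write $\nabla K(\phi)=K'(\phi)\nabla\phi+\omega$. Since $\sum_ss=0$ and $|K''(x)|\le2|x|$,

$$|\omega_0|\le C\sum_{s\in A}(|\phi_0|+|\phi_s|)(\phi_s-\phi_0)^2.$$

Hölder's inequality and (6.3) give $\mathbb E|\omega|\le C\|\phi\|_6^{3/2}\mathcal E(\phi)^{3/4}=o(\varepsilon^4)$.

Applying $\nabla$ to (6.1) gives $\nabla\phi=\mathsf G(\sigma\nabla h-\omega)$. By translation invariance and (6.2), $\mathbb E|K'(\phi)\,\mathsf G\omega|\le\mathbb E|\omega|$. Hence

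$$\nabla\gamma(x)=\sigma\sum_j\mathbb E\big[f(\xi)\,K'(\phi_x)\,(\mathsf G\nabla)(x,j)\,h_j\big]+o(\varepsilon^4). \tag{6.6}$$

If $X$ denotes multiplication by the position, then $\nabla=X\mathsf G^{-1}-\mathsf G^{-1}X$. Consequently

$$(\mathsf G\nabla\mathsf G)(x,y)=(y-x)\,\mathsf G(x,y),$$

and this kernel vanishes on the diagonal.

Now integrate by parts in each $h_j$ in (6.6), and sum over $j$. There are three terms.

- The derivative of $K'(\phi_x)$ produces the factor $(\mathsf G\nabla\mathsf G)(x,x)=0$.
- The derivative of $\mathsf G$ produces $\sum_y\mathsf G(x,y)K''(\phi_y)(\mathsf G\nabla\mathsf G)(y,y)=0$.
- The derivative of $f(\xi)$ gives $\frac{\sigma^2}{M\varepsilon}\mathbb E[f'(\xi)K'(\phi_x)(\mathsf G\nabla\mathsf G)(x,0)]$.

The last term equals $-\varepsilon^3x\,r(x)/M$, which proves (6.5).

### 6.3 Summation over the plane

Put $|y|_Q^2=y\cdot Q^{-1}y$. Take a smooth non-decreasing function $\zeta_0$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For large $T$, set

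$$\zeta(z)=\zeta_0(Tz)-\zeta_0(z/T),\qquad\Theta(y)=\zeta(|y|_Q)\,\frac{Q^{-1}y}{|y|_Q^2}.$$

Then $y\cdot\Theta(y)=\zeta(|y|_Q)$. Because the dimension is $2$,

$$\mathrm{div}(Q\Theta)=\frac{\zeta'(|y|_Q)}{|y|_Q}=2\pi\sqrt{\det Q}\,(\chi_{1/T}-\chi_T).$$

Here $\chi_a(y)=a^{-2}\chi(y/a)$, for a fixed smooth, compactly supported probability density $\chi$.

Take the scalar product of (6.5) with $\varepsilon\Theta(\varepsilon x)$ and sum over $x$. We sum by parts, expand $\Theta$ to first order, and use $|\gamma|\le C\varepsilon^3$. With $\beta=2\pi M\sqrt{\det Q}$ and $T$ fixed, we obtain

$$\frac\beta{\varepsilon^3}\sum_x\varepsilon^2(\chi_{1/T}-\chi_T)(\varepsilon x)\,\gamma(x)=\sum_x\zeta(|\varepsilon x|_Q)\,r(x)+o(1). \tag{6.7}$$

We let $\varepsilon\to0$ and then $T\to\infty$ in each of the three sums.

**The sum with $\chi_{1/T}$.** By (6.3), $|\gamma(x)-\gamma(0)|\le C\varepsilon^3(\varepsilon|x|)^{1/2}$ when $\varepsilon|x|\le1$. So this sum contributes $\beta\gamma(0)/\varepsilon^3+O(T^{-1/2})+o(1)$.

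**The sum with $\chi_T$.** Substitute $K(\phi)=\sigma h-L\phi$ and move $L$ onto $\chi_T$. This gives

$$\Big\|\sum_x\varepsilon^2\chi_T(\varepsilon x)K(\phi_x)\Big\|\le C\frac{\sigma\varepsilon}T+C\frac{\varepsilon^2}{T^2}\|\phi\|\le\frac{C\varepsilon^3}T.$$

So this sum contributes $O(1/T)$.

**The sum with $r$.** By (6.2), $\sum_xr(x)=\mathbb Ef'(\xi)$. By (6.3), $|r(x)|\le C\eta mR_{\eta m}(0,x)$. Now $\eta mR_{\eta m}(0,\cdot)$ is the law of the walk at an independent exponential time of mean $1/(\eta\varepsilon^2)$. By the central limit theorem, this law rescaled by $\varepsilon$ converges to a law without atoms. Replacing $\zeta$ by $1$ therefore costs nothing in the limit.

We have shown that $\beta\gamma(0)/\varepsilon^3-\mathbb Ef'(\xi)\to0$. All moments of $\xi$ are bounded, and $K(\phi_0)/\varepsilon^3=\eta\xi+\xi^3/3+O(\varepsilon^2|\xi|^5)$. So every limit law of $\xi$ satisfies

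$$\mathbb Ef'(\xi)=\beta\,\mathbb E\big[(\eta\xi+\xi^3/3)f(\xi)\big]\qquad\text{for all }f\in C_c^\infty(\mathbb R).$$

This is a first-order differential equation for the law, in the sense of distributions. Its only normalized solution has density proportional to $\exp[-\beta(\eta x^2/2+x^4/12)]$. The moment bounds give convergence in the quadratic Wasserstein distance. Letting $\eta\to0$ and using (6.4) proves Theorem 2. ∎

## 7 Synchronization by the initial conditions

### 7.1 The general theory

Let $\rho$ be the spectral radius of $\frac12(P+P^T)$ on $\ell^2(\Gamma)$. Kesten's theorem [18] states that $\rho=1$ if and only if $\Gamma$ is amenable. The next result requires no small parameter.

**Theorem 3.** *Consider (2.2) on any graph of Section 2.1, with $\sigma=0$ and any $\sigma_0>0$. Then*

$$\lim_{t\to\infty}\frac1M\sum_{s\in A}\mathrm{Corr}\big(u_i(t),u_{is}(t)\big)=\rho.$$

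*In particular, every pairwise correlation tends to $1$ if and only if $\Gamma$ is amenable.*

In this section constants may depend on $\sigma_0$. By symmetry $\mathbb Eu=0$, so the mean correlation in the theorem is $1-q(t)$, where $q=\mathcal E(u)/\|u\|^2$. The equation reads $\dot u=-Lu-Pn(u)$. We show that $q$ converges, and then identify its limit as the decay rate of $\|u\|$.

**The size of the non-linear term.** The system is now cooperative, and any two solutions satisfy $|u(t)-\bar u(t)|\le e^{-tL}|u(0)-\bar u(0)|$. Fix $t\ge1$, and let $\bar u$ start from $u(0)$ truncated to $[-t,t]$. Then $\|u(t)-\bar u(t)\|\le Ce^{-ct^2}$.

Comparison with the scalar equation $\dot a=-n(a)$, $a(0)=t$, gives $|\bar u_i(t)|\le C/\sqrt t$. Moreover $\|\dot u\|\le2\|u\|$, so $\|u(t)\|\ge\sigma_0e^{-2t}$. Since $n$ is $1$-Lipschitz, we conclude that

$$\|u(t)\|\le\frac C{\sqrt t},\qquad\|n(u(t))\|\le\frac Ct\|u(t)\|. \tag{7.1}$$

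**Convergence of the quotient.** For both classes of graphs, the antisymmetric part of $L$ commutes with $\tilde L$. Writing $F=(\tilde L-q)u$, we therefore have $\mathbb E[F\,Lu]=\|F\|^2$. Hence

$$\dot q=\frac{-2\|F\|^2-2\,\mathbb E[F\,Pn(u)]}{\|u\|^2}\le\frac{\|n(u)\|^2}{2\|u\|^2}\le\frac C{t^2}.$$

So $q+C/t$ is non-increasing and non-negative, and $q$ has a limit $q_\infty$. By (7.1), $\frac d{dt}\log\|u\|=-q+O(1/t)$. Therefore

$$q_\infty=-\lim_{t\to\infty}\frac1t\log\|u(t)\|. \tag{7.2}$$

**The decay rate.** The derivative $\partial u_o(t)/\partial u_j(0)$ is the series

$$e^{-t}\sum_{k\ge0}\int_{t>t_1>\dots>t_k>0}\ \sum_{o=i_0,\dots,i_k=j}\ \prod_{l=1}^kP(i_{l-1},i_l)\,\mathrm{sech}^2u_{i_l}(t_l)\;dt_1\cdots dt_k.$$

It lies between $0$ and $e^{-tL}(o,j)$. By Jensen's inequality, as in Section 5.1, its mean is at least $e^{\theta-t}e^{-\theta L}(o,j)$, where

$$\theta=\int_0^te^{-\|u(t')\|^2}dt'=t-O(\log t).$$

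Since $L$ is normal, $\sum_je^{-tL}(o,j)^2=e^{-2t\tilde L}(o,o)$.

For a function of independent standard normal variables, the variance is at least the sum of the squared means of its partial derivatives, by Bessel's inequality. It is at most the sum of their mean squares, by the Gaussian Poincaré inequality. Thus

$$\sigma_0^2\,e^{2(\theta-t)}\,e^{-2\theta\tilde L}(o,o)\le\|u(t)\|^2\le\sigma_0^2\,e^{-2t\tilde L}(o,o).$$

The return probability $e^{-t\tilde L}(o,o)$ has exponential decay rate $1-\rho$. So (7.2) gives $q_\infty=1-\rho$. The last assertion of the theorem follows from (2.3) and Kesten's theorem. ∎

### 7.2 Three networks with ten connections per neuron

At the critical point, the number of incoming connections does not decide whether a network synchronizes. The following graphs all have $M=10$.

| Graph | Weak random weights | Random initial conditions alone |
|---|---|---|
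| $\mathbb Z$ with $A=\{\pm1,\dots,\pm5\}$ | synchronize | synchronize |
| $\mathbb Z^5$ with nearest neighbours | do not synchronize | synchronize |
| $10$-regular tree | do not synchronize | do not synchronize |

On the tree, the correlation between connected neurons in Theorem 3 tends to $\rho=2\sqrt{M-1}/M=3/5$, for every positive initial variance.

## 8 Conclusion

For the networks considered here, stochastic synchronization survives both the non-linearity and the infinite size, under a geometric condition that depends on the source of randomness. Weak random weights require effective dimension at most $4$, while random initial conditions require only amenability. The non-linearity also produces two effects that no finite order of the expansion in [1] describes: the $\sigma^{2/3}$ shift caused by feedback loops, and the quartic law of the planar network.

The analysis is restricted to zero background noise and to the tuning (2.1). It does not cover the other synchronization points of [1], at which $S''$ does not vanish. For $D\le3$, apart from undirected planar lattices, we have found the order of the variance but not its constant. Whether $u(t)$ converges for a fixed $\sigma>0$ remains open.
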